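\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ $\Box$\medskip}
\numberwithin{equation}{section}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\qv}{\langle B\rangle}

\begin{document}

\title{An equation for the reference probability in the stochastic maximum
principle under volatility uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
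\maketitle

\textbf{Abstract}. The maximum principle for systems driven by $G$-Brownian
motion holds under a reference probability $P^{\ast}$, which comes from a
minimax theorem and is not identified. We derive a pointwise equation for the
volatility of $P^{\ast}$ in terms of the first-order adjoint process. The cost
is non-recursive, the control domain is compact and convex, and the data have
bounded, uniformly continuous derivatives in time, state and control. For a
nondegenerate one-dimensional $G$-Brownian motion, and more generally when only
a scalar factor of the covariance is uncertain, every optimal control has a
reference probability that satisfies this equation and a conservation law. The
state may have any dimension and a controlled, degenerate diffusion. No
convexity of the data and no regularity of the value function is needed. For a
general nondegenerate $G$, we prove the equation for linear-convex problems and
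for Lipschitz feedback controls. For scalar systems with additive noise, drift
affine and cost uniformly convex in the control, and a classical value function,
the enlarged first-order conditions are also sufficient, without convexity in
the state.

\textbf{Key words}. Stochastic maximum principle, Reference probability,
Volatility uncertainty, $G$-expectation, Time change

\textbf{AMS subject classifications.} 93E20, 60H10, 49K45

\section{Introduction}

A maximum principle is useful because it reduces a control problem to a closed
system: a state equation, an adjoint equation and a pointwise condition on the
control. Under volatility uncertainty this reduction is incomplete. Let $B$ be
Peng's $G$-Brownian motion \cite{Peng}. Its possible laws form a non-dominated
family $\cP$, and under each of them $\gamma_t=d\qv_t/dt$ takes values in a given
set $\Gamma$. Consider the system
\[
dX_t=b(t,X_t,u_t)dt+h_{ij}(t,X_t,u_t)d\qv^{ij}_t+\sigma(t,X_t,u_t)dB_t
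\]
with the worst-case cost
\[
J(u)=\sup_{P\in\cP}E_P\Big[\int_0^Tf(t,X_t,u_t)dt+\varphi(X_T)\Big].
\]
Hu and Ji \cite{HJ} proved that an optimal control $u^{\ast}$ satisfies the usual
first-order condition under some worst-case law $P^{\ast}$, the reference
probability. This law is an additional unknown, and their theorem has no
pointwise equation for it. To decide whether a law is worst-case, one has to
solve a second control problem, whose data contain the unknown $u^{\ast}$. For
extensions of the principle, see \cite{LH1,LH3,ZH}.

Hu, Ji and Li \cite{HJL} pointed out that no general method for calculating
$P^{\ast}$ is available. They treated the discrete-time problem and proposed a
backward algorithm, in which the kernels of $P^{\ast}$ are maximizers for the
cost-to-go. In continuous time, the corresponding information is available when
the value function $V$ is smooth. Then the adjoint process is $p=V_x$,
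$q=V_{xx}\sigma$ under suitable worst-case laws (see \cite{Li,LH2}), and the
volatility can be read from the Hamilton--Jacobi--Bellman equation. But this
equation is of Isaacs type and may be degenerate, so smoothness is a serious
restriction. Conditions for both players are also known for convex-concave
problems with absolutely continuous uncertainty \cite{DL}. A maximum principle
for optimal strategies in deterministic games is the subject of \cite{Led}.

In this paper we obtain the missing equation without using the value function.
Let $(p,q)$ be the adjoint process of \cite{HJ} and set
\[
A_t=\tfrac12\big(\sigma^Tq_t+q_t^T\sigma\big)+2\big(p_t\cdot h_{ij}\big)_{i,j}.
\]
The equation is
\begin{equation}
\tfrac12\tr(\gamma_tA_t)=G(A_t),\qquad dt\times P^{\ast}\text{-a.e.}
\label{intro}
\end{equation}
If $B$ is one-dimensional, it says that the volatility is maximal where $A_t>0$
and minimal where $A_t<0$. Our main result, Theorem \ref{main}, states that every
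optimal control has a reference probability satisfying (\ref{intro}), provided
that $\Gamma$ consists of positive multiples of one positive definite matrix.
This covers every nondegenerate one-dimensional $G$-Brownian motion. We assume
that the control domain is compact and convex, and that the data have bounded,
uniformly continuous first derivatives, also in time. The theorem gives a
conservation law as well: for autonomous data, $p\cdot b+f+G(A)$ is a
$P^{\ast}$-martingale.

The obvious approach to (\ref{intro}) is to perturb the volatility of a given
$P^{\ast}$. This also changes $u^{\ast}$, which is only a quasi-continuous
function of $B$, and the change can affect the cost at first order. The approach
works, for any nondegenerate $\Gamma$, if the problem is linear-convex or
$u^{\ast}$ is a Lipschitz feedback (Theorem \ref{multi}). It cannot work in
general, since some reference probabilities violate (\ref{intro}) (Example
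\ref{ex2}). The reference probability has to be selected.

We do this by letting the controller perturb the volatility. The controller
observes $B$, builds from it a fictitious noise with a different admissible
volatility, and applies $u^{\ast}$ to the fictitious noise. The real and the
fictitious states are driven by the same control values, so $u^{\ast}$ is never
differentiated. The new control must still be quasi-continuous, which excludes
multiplying $dB_t$ by a function of $\gamma_t$. We change the clock instead, at a
rate that is affine in $\gamma_t$. Changes of time are classical in deterministic
control \cite{DM}, and so is control by means of a fictitious motion \cite{KS}.
The conservation law is related to Evans' use of the time derivative in the
adjoint method \cite{Ev}. The weak convergence and minimax steps follow
\cite{HJ,HJL}.

We do not settle (\ref{intro}) for a general $\Gamma$ outside the cases of
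Theorem \ref{multi}, and we do not treat the recursive costs of \cite{HJ}.

Section 2 collects the facts on $G$-expectation that we use, and Section 3 states
the control problem. Section 4 proves the maximum principle with (\ref{intro}),
and its sufficiency for a class of scalar systems. Section 5 gives two examples.

\section{Preliminaries}

Let $\Omega=C_0([0,T];\R^d)$, with canonical process $B$. Let $\Gamma$ be a
nonempty compact convex set of positive definite $d\times d$ matrices. For a
symmetric matrix $A$, set
\[
G(A)=\tfrac12\max_{\gamma\in\Gamma}\tr(\gamma A),\qquad
\Gamma(A)=\{\gamma\in\Gamma:\tfrac12\tr(\gamma A)=G(A)\}.
\]
Let $\cP$ be the set of laws under which $B$ is a martingale with
$d\qv_t=\gamma_tdt$ and $\gamma_t\in\Gamma$. It is convex and weakly compact, and
$\hE[\cdot]=\sup_{P\in\cP}E_P[\cdot]$ is the $G$-expectation (see
\cite{DHP,DNS}). A property holds q.s.\ if it holds $P$-a.s.\ for all $P\in\cP$.

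Let $Lip(\Omega_t)$ be the space of bounded Lipschitz functions of finitely many
$B_s$, $s\le t$, and let $L^k_G(\Omega_t)$ be its completion for the norm
$\hE[|\cdot|^k]^{1/k}$. Let $M^2_G$ be the completion of the step processes
$\sum_i\xi_iI_{[t_i,t_{i+1})}$, $\xi_i\in Lip(\Omega_{t_i})$, for the norm
$\|\eta\|=\hE[\int_0^T|\eta_t|^2dt]^{1/2}$. We take the following facts from
\cite{DHP,Peng}.

\begin{proposition}\label{basic}
\begin{description}
\item[(i)] For $\xi\in L^1_G(\Omega_T)$, the map $P\mapsto E_P[\xi]$ is weakly
continuous on $\cP$.
\item[(ii)] A bounded continuous function of finitely many elements of
$L^2_G(\Omega_t)$ belongs to $L^2_G(\Omega_t)$. Step processes with
$\xi_i\in L^2_G(\Omega_{t_i})$ belong to $M^2_G$.
\item[(iii)] An equation driven by $(t,\qv,B)$, with coefficients in $M^2_G$ that
are uniformly Lipschitz in the state, has a unique solution $X\in M^2_G$. It
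satisfies $X_t\in L^2_G(\Omega_t)$ and is the classical solution under each
$P\in\cP$.
\item[(iv)] For $d=1$ and $\zeta,\eta\in M^2_G$, we have
$\hE[\int_0^T\zeta dB+\frac12\int_0^T\eta d\qv-\int_0^TG(\eta)dt]=0$.
\end{description}
\end{proposition}

Under a fixed $P$ we use the usual augmentation $(\cF_t)$ of the canonical
filtration. If $\psi$ is progressive and $dt\times P$-integrable, then
\begin{equation}
E_P\Big[\zeta\int_s^{s'}\psi_tdt\Big]\ge0\ \text{ for all }s<s',\
0\le\zeta\in Lip(\Omega_s)\quad\Longrightarrow\quad\psi\ge0\text{ a.e.}
\label{test}
\end{equation}
Indeed, $\int_0^{\cdot}\psi dt$ is then a continuous submartingale of finite
variation.

\section{Stochastic optimal control problem}

Let $U\subset\R^m$ be nonempty, compact and convex. The set $\cU$ of admissible
controls consists of the $U$-valued processes in $M^2_G$. The state $X=X^u$ takes
values in $\R^n$ and solves
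\begin{equation}
dX_t=b(t,X_t,u_t)dt+h_{ij}(t,X_t,u_t)d\qv^{ij}_t+\sigma(t,X_t,u_t)dB_t,
\qquad X_0=x_0.\label{state}
\end{equation}
Repeated indices are summed, $b$ and $h_{ij}=h_{ji}$ are $\R^n$-valued, and
$\sigma$ is $\R^{n\times d}$-valued. The problem is to minimize over $\cU$
\[
J(u)=\hE[\xi(u)],\qquad\xi(u)=\int_0^Tf(t,X^u_t,u_t)dt+\varphi(X^u_T).
\]
The data may depend on $B$ and $\qv$, since these can be added to the state.
Condition (H1) below is assumed throughout, and (H2) only where stated.

\begin{description}
\item[(H1)] $b,h_{ij},\sigma,f,\varphi$ are continuously differentiable in all
their arguments, with bounded and uniformly continuous derivatives.
\item[(H2)] $\Gamma=\{r\gamma^0:\underline r\le r\le\bar r\}$, where $\gamma^0$
is positive definite and $0<\underline r\le\bar r$.
\end{description}
If $d=1$, then (H2) always holds, with $\gamma^0=1$.

Let $\cW$ be the set of continuous maps $w:[0,T]\times\Omega\to U$ such that
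$w(t,\omega)=w(t,\omega_{\cdot\wedge t})$. Every $u\in\cU$ is a
$\|\cdot\|$-limit of elements of $\cW$. To see this, approximate $u$ by a step
process, replace each $I_{[t_i,t_{i+1})}$ by a continuous function supported in
$[t_i,t_{i+1}]$, and project onto $U$. By the usual estimates for (\ref{state}),
$J$ is Lipschitz for $\|\cdot\|$.

\section{Stochastic maximum principle}

Fix $u^{\ast}\in\cU$, with state $X^{\ast}$, and set
\[
\cP^{\ast}=\{P\in\cP:E_P[\xi(u^{\ast})]=J(u^{\ast})\}.
\]
This set is nonempty, convex and weakly compact. We write
$b(t)=b(t,X^{\ast}_t,u^{\ast}_t)$, and likewise for the other coefficients and
their derivatives. The letter $C$ denotes various constants.

In Sections 4.1 and 4.2, and in the proofs of Section 4.3, we take $f=0$. The
general case follows by adding $\int_0^tfds$ to the state. The adjoint process of
this coordinate is the constant $1$.

\subsection{Variational equation}

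For a triple $R=(R^b,R^h,R^{\sigma})$, write
$R\,dZ=R^bdt+R^h_{ij}d\qv^{ij}+R^{\sigma}dB$. With $F=(b,h,\sigma)$, equation
(\ref{state}) reads $dX=F(t,X,u)dZ$. The variational equation with source $R$,
and the corresponding variation of the cost, are
\begin{equation}
d\hat X^R_t=\big(F_x(t)\hat X^R_t+R_t\big)dZ_t,\quad\hat X^R_0=0,\qquad
\Theta(R)=\varphi_x(X^{\ast}_T)\hat X^R_T.\label{var}
\end{equation}
The map $\Theta$ is linear, and $\Theta(R)\in L^1_G(\Omega_T)$ if $R\in M^2_G$.

In the next lemma, $\mathcal Q$ is a subset of $\cP$, the processes may depend on
$P\in\mathcal Q$, and
$\|\eta\|_k=\sup_{P\in\mathcal Q}E_P[\int_0^T|\eta|^kdt]^{1/k}$. Limits are taken
as $\eps\downarrow0$.

\begin{lemma}\label{expand}
Let $\tilde u^{\eps}$ and $R^{\eps}$ be progressive, with $\tilde u^{\eps}$
$U$-valued, $\|\tilde u^{\eps}-u^{\ast}\|_2\to0$ and $\|R^{\eps}\|_2\le C$. Let
\begin{equation}
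dY^{\eps}_t=\big(F(t,Y^{\eps}_t,\tilde u^{\eps}_t)+\eps R^{\eps}_t\big)dZ_t,
\qquad Y^{\eps}_0=x_0.\label{pert}
\end{equation}
Then $\sup_{P\in\mathcal Q}E_P[\sup_t|Y^{\eps}_t-X^{\ast}_t|^2]\to0$. If also
$\|R^{\eps}-\bar R^{\eps}\|_2\to0$ for progressive processes $\bar R^{\eps}$ with
$\|\bar R^{\eps}\|_4\le C$, then
\[
\sup_{P\in\mathcal Q}E_P\big[|\varphi(Y^{\eps}_T)-\varphi(X^{\tilde u^{\eps}}_T)
-\eps\Theta(\bar R^{\eps})|\big]=o(\eps).
\]
\end{lemma}

\begin{proof}
Since $\Gamma$ is bounded, the Burkholder--Davis--Gundy and Gronwall inequalities
give, with $C$ independent of $P$,
\begin{gather*}
E_P[\sup_t|X^{\tilde u^{\eps}}_t-X^{\ast}_t|^2]
\le C\|\tilde u^{\eps}-u^{\ast}\|_2^2,\\
E_P[\sup_t|Y^{\eps}_t-X^{\tilde u^{\eps}}_t|^2]\le C\eps^2,\qquad
E_P[\sup_t|\hat X_t|^4]\le C,
\end{gather*}
where $\hat X=\hat X^{\bar R^{\eps}}$. The first two bounds prove the first claim.
The process $\eta=\eps^{-1}(Y^{\eps}-X^{\tilde u^{\eps}})-\hat X$ satisfies
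\[
d\eta=\big(F^{\eps}_x\eta+(F^{\eps}_x-F_x(t))\hat X+R^{\eps}-\bar R^{\eps}\big)dZ,
\]
where $F^{\eps}_x$ is the average of $F_x(t,\cdot,\tilde u^{\eps}_t)$ over the
segment from $X^{\tilde u^{\eps}}_t$ to $Y^{\eps}_t$. As $F_x$ is bounded and
uniformly continuous, $\|F^{\eps}_x-F_x(\cdot)\|_4\to0$. H\"older's and
Gronwall's inequalities then give $\sup_PE_P[|\eta_T|^2]\to0$. Finally,
$\varphi(Y^{\eps}_T)-\varphi(X^{\tilde u^{\eps}}_T)
=\eps\varphi^{\eps}_x(\hat X_T+\eta_T)$, where the averaged derivative
$\varphi^{\eps}_x$ is bounded and tends to $\varphi_x(X^{\ast}_T)$ in $L^2(P)$,
uniformly in $P$.
\end{proof}

We now assume (H2) and construct the fictitious noise. Write
$\gamma_t=r_t\gamma^0$, so that $r_tdt=d\tr\qv_t/\tr\gamma^0$.

\begin{definition}
A clock variation is a triple $c=(a,\kappa^+,\kappa^-)$ of bounded real step
processes as in Proposition \ref{basic}(ii), with $\kappa^{\pm}\ge0$ and $D_T=0$
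q.s., where
\[
D_t=\int_0^t(a_s-\lambda_s)ds,\qquad
\lambda_t=\kappa^+_t(\bar r-r_t)-\kappa^-_t(r_t-\underline r).
\]
\end{definition}

Clock variations form a convex cone. Because $\lambda$ is affine in $r$, the
process $D$ is an integral of step processes against $dt$ and $d\qv$. Hence
$D_t\in L^2_G(\Omega_t)$. For a fixed $c$ and small $\eps\ge0$, set
\[
\tau_t=t+\eps D_t,\qquad W_t=\int_0^t\sqrt{1+\eps a_s}\,dB_s,\qquad
B^{\eps}=W\circ\tau^{-1}.
\]
The paths of $\tau$ lie in the compact set $\mathcal T$ of increasing bijections
of $[0,T]$ with slopes in $[1/2,2]$. For $w\in\cW$, define
\[
(S_{\eps}w)_t=w(\tau_t,B^{\eps}).
\]
This is the control $w$ applied to the fictitious noise $B^{\eps}$, read in real
time.

\begin{lemma}\label{clock}
Assume (H2). For small $\eps\ge0$, the law of $B^{\eps}$ under any $P\in\cP$
belongs to $\cP$. For $w,w'\in\cW$,
\[
S_{\eps}w\in\cU,\qquad\|S_{\eps}w-S_{\eps}w'\|\le\sqrt2\,\|w-w'\|,\qquad
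\lim_{\eps\to0}\|S_{\eps}w-w\|=0.
\]
\end{lemma}

\begin{proof}
Under $P$, the process $B^{\eps}$ is a continuous martingale in the filtration
$(\cF_{\tau^{-1}(s)})$, and so in its own filtration. At time $s=\tau_t$, the
density of its quadratic variation is $(1+\eps a_t)r_t\gamma^0/\dot\tau_t$. For
small $\eps$,
\begin{align*}
\bar r\dot\tau-(1+\eps a)r&\ge(\bar r-r)(1+\eps a-\eps\kappa^+\bar r)\ge0,\\
(1+\eps a)r-\underline r\dot\tau
&\ge(r-\underline r)(1+\eps a-\eps\kappa^-\underline r)\ge0.
\end{align*}
Thus the law of $B^{\eps}$ is in $\cP$. This fact and the substitution $s=\tau_t$
give the bound on $\|S_{\eps}w-S_{\eps}w'\|$.

The map $\Psi(t,\omega,\theta)=w(\theta(t),\omega\circ\theta^{-1})$ is bounded
and continuous on $[0,T]\times\Omega\times\mathcal T$, and
$(S_{\eps}w)_t=\Psi(t,W,\tau)$. The laws of $W$ and of $B$, for $P\in\cP$, form a
tight family. Also $\hE[\sup_t|W_t-B_t|^2]\le C\eps^2$ and
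$|\tau_t-t|\le C\eps$. Therefore $\|S_{\eps}w-w\|\to0$.

Now fix $\eps$. For a partition $\pi=\{t_i\}$, let $W^{\pi},\tau^{\pi}$ be the
piecewise linear interpolations of $W,\tau$, and set
$\xi_i=\Psi(t_i,W^{\pi},\tau^{\pi})$. The path $W^{\pi}\circ(\tau^{\pi})^{-1}$ is
the polygon through the points $(\tau_{t_j},W_{t_j})$. Since $w$ is
non-anticipative, $\xi_i$ is a bounded continuous function of those points with
$j\le i$. By Proposition \ref{basic}(ii),
$\sum_i\xi_iI_{[t_i,t_{i+1})}\in M^2_G$. By tightness and the continuity of
$\Psi$, this process tends to $S_{\eps}w$ for $\|\cdot\|$ as the mesh of $\pi$
tends to zero. So $S_{\eps}w\in\cU$.
\end{proof}

\subsection{Variational inequality}

For $v\in\cU$ and a clock variation $c$, define sources $R^v,R^c\in M^2_G$ by
\begin{align*}
R^v_t&=F_u(t)(v_t-u^{\ast}_t),\\
R^c_tdZ_t&=D_t\,\partial_tF(t)dZ_t+b(t)dD_t+a_th_{ij}(t)d\qv^{ij}_t
+\tfrac12a_t\sigma(t)dB_t.
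\end{align*}

\begin{proposition}\label{single}
Assume (H2) and let $u^{\ast}$ be optimal. For each $v\in\cU$ and each clock
variation $c$, there is a $P\in\cP^{\ast}$ with $E_P[\Theta(R^v-R^c)]\ge0$.
\end{proposition}

\begin{proof}
Choose $w_{\eps}\in\cW$ with $\|w_{\eps}-u^{\ast}\|\le\eps^2$, and set
\[
\tilde u^{\eps}=S_{\eps}w_{\eps},\qquad
u^{\eps}=\tilde u^{\eps}+\eps(v-\tilde u^{\eps}).
\]
By Lemma \ref{clock}, the controls $w_{\eps}=S_0w_{\eps}$, $\tilde u^{\eps}$ and
$u^{\eps}$ are admissible. For any $w\in\cW$,
\[
\|\tilde u^{\eps}-u^{\ast}\|\le\sqrt2\,\|w_{\eps}-w\|+\|S_{\eps}w-w\|
+\|w-u^{\ast}\|.
\]
Letting $\eps\to0$ and then $w\to u^{\ast}$, we get
$\|\tilde u^{\eps}-u^{\ast}\|\to0$. We apply Lemma \ref{expand} twice, with
$\mathcal Q=\cP$.

The real state $X^{u^{\eps}}$ solves (\ref{pert}) with
$R^{\eps}=\eps^{-1}[F(t,X^{u^{\eps}},u^{\eps})-F(t,X^{u^{\eps}},\tilde u^{\eps})]$.
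This process is bounded. The first part of Lemma \ref{expand} and (H1) give
$\|R^{\eps}-R^v\|_2\to0$. Hence
\begin{equation}
\varphi(X^{u^{\eps}}_T)=\varphi(X^{\tilde u^{\eps}}_T)+\eps\Theta(R^v)+o(\eps).
\label{real}
\end{equation}
Here and in (\ref{fict}), the remainder is measured in $L^1(P)$, uniformly in
$P\in\cP$.

Next, under each $P\in\cP$, let $X'$ solve (\ref{state}) with the noise
$B^{\eps}$ and the control $w_{\eps}(\cdot,B^{\eps})$. Its law is the law of
$X^{w_{\eps}}$ under $P\circ(B^{\eps})^{-1}\in\cP$. Therefore
\begin{equation}
E_P[\varphi(X'_T)]\le J(w_{\eps})\le J(u^{\ast})+C\eps^2.\label{bound}
\end{equation}
Set $Y_t=X'_{\tau_t}$, so that $Y_T=X'_T$. The time-change formula for stochastic
integrals (see \cite[Section V.1]{RY}) gives
\[
dY=b(\tau,Y,\tilde u^{\eps})(dt+\eps dD)
+(1+\eps a)h_{ij}(\tau,Y,\tilde u^{\eps})d\qv^{ij}
+\sqrt{1+\eps a}\,\sigma(\tau,Y,\tilde u^{\eps})dB.
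\]
Thus $Y$ solves (\ref{pert}) with
\begin{align*}
R^{\eps}dZ={}&\frac{F(\tau,Y,\tilde u^{\eps})-F(t,Y,\tilde u^{\eps})}{\eps}dZ
+b(\tau,Y,\tilde u^{\eps})dD\\
&+a\,h_{ij}(\tau,Y,\tilde u^{\eps})d\qv^{ij}
+\frac{\sqrt{1+\eps a}-1}{\eps}\sigma(\tau,Y,\tilde u^{\eps})dB.
\end{align*}
We have $|R^{\eps}|\le C(1+|Y|)$, and the moments of $\sup_t|Y_t|$ are bounded
uniformly in $P$ and $\eps$. The first part of Lemma \ref{expand} and (H1) give
$\|R^{\eps}-R^c\|_2\to0$. Hence
\begin{equation}
\varphi(X'_T)=\varphi(X^{\tilde u^{\eps}}_T)+\eps\Theta(R^c)+o(\eps).
\label{fict}
\end{equation}

We have no expansion for $\varphi(X^{\tilde u^{\eps}}_T)$, but this term cancels
when (\ref{fict}) is subtracted from (\ref{real}). Choose $P_{\eps}\in\cP$
attaining $J(u^{\eps})$. By optimality and (\ref{bound}),
\[
J(u^{\ast})\le E_{P_{\eps}}[\varphi(X^{u^{\eps}}_T)]
\le J(u^{\ast})+\eps E_{P_{\eps}}[\Theta(R^v-R^c)]+o(\eps).
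\]
Let $P$ be a weak limit point of $P_{\eps}$. Proposition \ref{basic}(i) gives
$E_P[\Theta(R^v-R^c)]\ge0$. Since $\hE[|X^{u^{\eps}}_T-X^{\ast}_T|]\to0$, the
first inequality also gives $E_P[\varphi(X^{\ast}_T)]\ge J(u^{\ast})$. So
$P\in\cP^{\ast}$.
\end{proof}

\begin{theorem}\label{VI}
Assume (H1) and (H2), and let $u^{\ast}$ be optimal. There is a
$P^{\ast}\in\cP^{\ast}$ such that, for all $v\in\cU$ and all clock variations $c$,
\begin{equation}
E_{P^{\ast}}[\Theta(R^c)]\le0\le E_{P^{\ast}}[\Theta(R^v)].\label{vi}
\end{equation}
\end{theorem}

\begin{proof}
The sets $\{P\in\cP^{\ast}:E_P[\Theta(R^v-R^c)]\ge0\}$ are compact. Take finitely
many pairs $(v_k,c_k)$. The map $(v,c)\mapsto\Theta(R^v-R^c)$ is affine on a
convex set. So Sion's theorem \cite{Sion} and Proposition \ref{single} give
\[
\max_{P\in\cP^{\ast}}\min_kE_P[\Theta(R^{v_k}-R^{c_k})]
=\min_{\alpha}\max_{P\in\cP^{\ast}}
E_P\Big[\sum_k\alpha_k\Theta(R^{v_k}-R^{c_k})\Big]\ge0,
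\]
where $\alpha$ ranges over probability vectors. The sets therefore have the finite
intersection property, and hence a common point $P^{\ast}$. Take $v=u^{\ast}$, and
then $c=0$.
\end{proof}

\subsection{Maximum principle}

Define the Hamiltonian
\[
H(t,x,u,\gamma,p,q)=p\cdot b+\gamma^{ij}p\cdot h_{ij}+\tr(\sigma^Tq\gamma)+f,
\]
and write $H(t)=H(t,X^{\ast}_t,u^{\ast}_t,\gamma_t,p_t,q_t)$, and likewise for its
derivatives. The adjoint equation under $P\in\cP$ is
\begin{equation}
dp_t=-H_x(t)^Tdt+q_tdB_t+dN_t,\qquad p_T=\varphi_x(X^{\ast}_T)^T,\label{adj}
\end{equation}
where $N$ is a martingale orthogonal to $B$, with $N_0=0$. It has a unique square
integrable solution $(p,q,N)$ (see \cite{EH,HJ}). It\^o's formula for
$p\cdot\hat X^R$ gives
\begin{equation}
E_P[\Theta(R)]=E_P\int_0^T\big(p\cdot R^b+\gamma^{ij}p\cdot R^h_{ij}
+\tr((R^{\sigma})^Tq\gamma)\big)dt.\label{dual}
\end{equation}
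We call $P$ a \emph{reference probability} of $u^{\ast}$ if $P\in\cP^{\ast}$ and
\begin{equation}
H_u(t)(v-u^{\ast}_t)\ge0\quad\text{for all }v\in U,\qquad dt\times P\text{-a.e.}
\label{MP}
\end{equation}
The theorem of Hu and Ji \cite{HJ} states that every optimal control has a
reference probability. Set
\[
A_t=\tfrac12\big(\sigma(t)^Tq_t+q_t^T\sigma(t)\big)
+2\big(p_t\cdot h_{ij}(t)\big)_{i,j}.
\]

\begin{theorem}\label{main}
Assume (H1) and (H2), and let $u^{\ast}\in\cU$ be optimal. Then $u^{\ast}$ has a
reference probability $P^{\ast}$ such that
\begin{equation}
\gamma_t\in\Gamma(A_t),\qquad dt\times P^{\ast}\text{-a.e.},\label{rule}
\end{equation}
and such that, for some c\`adl\`ag $P^{\ast}$-martingale $(M_t)_{t<T}$,
\begin{equation}
p_t\cdot b(t)+f(t)+G(A_t)=M_t+\int_0^t\partial_tH(s)ds,\qquad
dt\times P^{\ast}\text{-a.e.}\label{energy}
\end{equation}
\end{theorem}

\begin{proof}
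Take $P^{\ast}$ from Theorem \ref{VI} and write $E=E_{P^{\ast}}$. Below, $s<s'$
and $\zeta\in Lip(\Omega_s)$ satisfies $0\le\zeta\le1$.

Step 1. In (\ref{vi}), take $v=u^{\ast}+\zeta I_{[s,s')}(v_0-u^{\ast})$, with
$v_0$ in a countable dense subset of $U$. Then (\ref{dual}) and (\ref{test}) give
(\ref{MP}).

Step 2. Set
\[
m_t=p_t\cdot b(t)+\tfrac12\tr(\gamma_tA_t)-\int_0^t\partial_tH(\theta)d\theta.
\]
For any clock variation, (\ref{vi}) and (\ref{dual}) give
\begin{equation}
\begin{aligned}
0\ge E[\Theta(R^c)]
&=E\int_0^T\big(D_t\,\partial_tH(t)+\dot D_t\,p_t\cdot b(t)
+\tfrac12a_t\tr(\gamma_tA_t)\big)dt\\
&=E\int_0^T\big(\dot D_tm_t+\tfrac12\lambda_t\tr(\gamma_tA_t)\big)dt.
\end{aligned}\label{key}
\end{equation}
In the last line we used $a=\dot D+\lambda$ and integrated by parts, with
$D_0=D_T=0$.

Fix $S<T$, and let $M^S$ be the c\`adl\`ag martingale
\[
M^S_t=E\Big[\frac1{T-S}\int_S^Tm_{\theta}d\theta\,\Big|\,\cF_t\Big].
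\]
For $s'\le S$, apply (\ref{key}) with $\kappa^{\pm}=0$ and
$a=\pm\zeta\big(I_{[s,s')}-\frac{s'-s}{T-S}I_{[S,T)}\big)$. We get
$E[\zeta\int_s^{s'}(m_t-M^S_t)dt]=0$, so $m=M^S$ a.e.\ on $[0,S]$. By right
continuity, $M^S=M^{S'}$ on $[0,S)$ whenever $S<S'$. Thus $m$ agrees a.e.\ with a
c\`adl\`ag martingale $M$ on $[0,T)$.

Step 3. For $s'\le S$, let one of $\kappa^{\pm}$ be $\zeta I_{[s,s')}$ and the
other be zero. Take $a=0$ on $[0,S)$ and $a=-D_S/(T-S)$ on $[S,T)$. Since $D_S$ is
a bounded element of $L^2_G(\Omega_S)$, this is a clock variation. By Step 2,
\[
E\int_0^T\dot D_tm_tdt=E\int_0^S\dot D_tM^S_tdt-E[D_SM^S_S]=0.
\]
Hence (\ref{key}) and (\ref{test}) give, a.e.,
\[
(\bar r-r_t)\tr(\gamma^0A_t)\le0,\qquad(r_t-\underline r)\tr(\gamma^0A_t)\ge0.
\]
These inequalities say that $r_t$ maximizes $r\tr(\gamma^0A_t)$ over
$[\underline r,\bar r]$, which is (\ref{rule}). Substituting (\ref{rule}) in
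$m=M$ gives (\ref{energy}).
\end{proof}

\begin{remark}
Condition (\ref{rule}) does not say that $\gamma_t$ maximizes $H$: the term
containing $q$ has weight $1$ in $H$ and weight $1/2$ in $\frac12\tr(\gamma A)$.
Under (H2), $\tr(\gamma^0A)$ and $G(A)$ have the same sign. So, by
(\ref{energy}), the switching of the volatility is also governed by the sign of
$M_t+\int_0^t\partial_tH(s)ds-p_t\cdot b(t)-f(t)$.
\end{remark}

In two cases no selection is needed, and a direct perturbation of the volatility
gives (\ref{rule}) for every $\Gamma$.

\begin{theorem}\label{multi}
Assume (H1), and let $P^{\ast}$ be any reference probability of
$u^{\ast}\in\cU$. Then (\ref{rule}) holds under either of the following
conditions.
\begin{description}
\item[(a)] $u^{\ast}$ is a local minimizer of $E_{P^{\ast}}[\xi(u)]$ among
$U$-valued progressive processes, for the norm of $L^2(dt\times P^{\ast})$. This
is the case if the problem is linear-convex: $b,h,\sigma$ are affine and
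$f,\varphi$ are convex in $(x,u)$.
\item[(b)] $u^{\ast}_t=\chi(t,X^{\ast}_t)$, where $\chi$ is continuous,
$U$-valued and uniformly Lipschitz in $x$.
\end{description}
\end{theorem}

\begin{proof}
We use Lemma \ref{expand} with $\mathcal Q=\{P^{\ast}\}$ and write
$E=E_{P^{\ast}}$. In the linear-convex case $E[\xi(\cdot)]$ is convex, so
(\ref{MP}) and (\ref{dual}) show that $u^{\ast}$ minimizes it.

Let $\gamma'$ be a progressive $\Gamma$-valued process, and set
\[
L^{\eps}=\gamma^{1/2}\big(I+\eps\gamma^{-1/2}(\gamma'-\gamma)\gamma^{-1/2}
\big)^{1/2}\gamma^{-1/2},\qquad B^{\eps}=\int_0^{\cdot}L^{\eps}dB.
\]
Then $L^{\eps}\gamma(L^{\eps})^T=\gamma+\eps(\gamma'-\gamma)\in\Gamma$, so the law
of $B^{\eps}$ is in $\cP$. Moreover,
$L^{\eps}=I+\frac{\eps}2(\gamma'-\gamma)\gamma^{-1}+O(\eps^2)$ uniformly. For
$w,w'\in\cW$, we have $\|(w-w')(\cdot,B^{\eps})\|_2\le\|w-w'\|$ and
$\|w(\cdot,B^{\eps})-w\|_2\to0$. By density,
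$\tilde u^{\eps}=u^{\ast}(\cdot,B^{\eps})$ is well defined and
$\|\tilde u^{\eps}-u^{\ast}\|_2\to0$.

Let $Y^{\eps}$ solve (\ref{state}) with the noise $B^{\eps}$ and the control
$\tilde u^{\eps}$. It solves (\ref{pert}), and $R^{\eps}$ tends to the source
given by
\[
R\,dZ=(\gamma'-\gamma)^{ij}h_{ij}(t)dt
+\tfrac12\sigma(t)(\gamma'-\gamma)\gamma^{-1}dB.
\]
By Lemma \ref{expand} and (\ref{dual}),
\begin{equation}
J(u^{\ast})\ge E[\varphi(Y^{\eps}_T)]=E[\varphi(X^{\tilde u^{\eps}}_T)]
+\frac{\eps}2E\int_0^T\tr\big((\gamma'_t-\gamma_t)A_t\big)dt+o(\eps).
\label{direct}
\end{equation}

Under (a), $E[\varphi(X^{\tilde u^{\eps}}_T)]\ge J(u^{\ast})$ for small $\eps$.
Under (b), $\tilde u^{\eps}=\chi(\cdot,Y^{\eps})$, and the stability of Lipschitz
equations gives $\|\tilde u^{\eps}-u^{\ast}\|_4\le C\eps$. We then regard
$X^{\tilde u^{\eps}}$ as a solution of (\ref{pert}) with the control $u^{\ast}$,
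and take $\bar R^{\eps}=\eps^{-1}F_u(t)(\tilde u^{\eps}-u^{\ast})$. Lemma
\ref{expand}, (\ref{dual}) and (\ref{MP}) give
\[
E[\varphi(X^{\tilde u^{\eps}}_T)]=J(u^{\ast})
+E\int_0^TH_u(t)(\tilde u^{\eps}_t-u^{\ast}_t)dt+o(\eps)\ge J(u^{\ast})+o(\eps).
\]
In both cases (\ref{direct}) yields $E\int_0^T\tr((\gamma'-\gamma)A)dt\le0$. As
$\gamma'$ is arbitrary, (\ref{rule}) follows.
\end{proof}

\subsection{Sufficient condition}

We now show, for a class of scalar systems, that the local condition
(\ref{rule}) can replace the global condition $P\in\cP^{\ast}$.

\begin{description}
\item[(H3)] $n=d=1$, $\sigma\equiv1$ and $h\equiv0$. The drift $b$ is bounded and
affine in $u$, and $f$ is uniformly convex in $u$. The first derivatives of
$b,f,\varphi$ are Lipschitz.
\end{description}
Let $\bar H(t,x,p)=\min_{u\in U}(pb+f)$, with unique minimizer $\bar u(t,x,p)$.
For $p$ in a bounded set, the functions $\bar u$, $\bar H_p=b(t,x,\bar u)$ and
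$\bar H_x=(pb_x+f_x)(t,x,\bar u)$ are bounded and Lipschitz.
\begin{description}
\item[(H4)] The equation $V_t+G(V_{xx})+\bar H(t,x,V_x)=0$, $V(T,\cdot)=\varphi$,
has a solution $V\in C^{1,2}([0,T]\times\R)$ with bounded $V_x$ and $V_{xx}$. For
some $\alpha\in(0,1)$, $V_{xx}$ is uniformly $\alpha$-H\"older in $x$ and $V_x$ is
uniformly $(1+\alpha)/2$-H\"older in $t$.
\end{description}
This is the regularity that the theory of convex, uniformly parabolic equations
provides for sufficiently smooth bounded data (see \cite{Kr}).

\begin{theorem}\label{suff}
Assume (H1), (H3) and (H4). Then the feedback
$u^{\ast}_t=\bar u(t,X^{\ast}_t,V_x(t,X^{\ast}_t))$ is optimal. Let $P\in\cP$ be
arbitrary, and let $u$ be any $U$-valued progressive process, with state $X$ and
adjoint process $(p,q,N)$ under $P$. The following are equivalent.
\begin{description}
\item[(i)] The pair $(u,P)$ satisfies (\ref{MP}) and (\ref{rule}).
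\item[(ii)] $u=u^{\ast}$ $dt\times P$-a.e., and $P$ is a reference probability of
$u^{\ast}$.
\end{description}
In this case $p_t=V_x(t,X_t)$, $q_t=V_{xx}(t,X_t)$ and $N=0$.
\end{theorem}

\begin{proof}
For every control $u$, It\^o's formula along its state gives
\begin{equation}
\xi(u)\ge V(0,x_0)+\int_0^TV_xdB
+\int_0^T\big(\tfrac12\gamma V_{xx}-G(V_{xx})\big)dt,\label{verif}
\end{equation}
with equality for $u^{\ast}$. By Proposition \ref{basic}(iv), $u^{\ast}$ is
optimal and $J(u^{\ast})=V(0,x_0)$. Theorem \ref{multi}(b) shows that (ii) implies
(i).

Assume (i). By convexity in the control, $u=\bar u(t,X,p)$, and so
\[
dX=\bar H_p(t,X,p)dt+dB,\qquad dp=-\bar H_x(t,X,p)dt+q\,dB+dN,\qquad
\gamma\in\Gamma(q).
\]
Here $\Gamma(q)$ is $\{\bar r\}$ for $q>0$, $\{\underline r\}$ for $q<0$, and
$\Gamma$ for $q=0$. The linear equation (\ref{adj}) shows that $p$ is bounded and
that $|p_t-\varphi'(X_t)|\le C\sqrt{T-t}$.

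Let $\cK$ be the set of points all of whose neighbourhoods are visited by
$(t,X_t,p_t)$ with positive probability. It is closed, and it contains the graph
of $(X,p)$ a.s. Also $p=\varphi'(x)$ whenever $(T,x,p)\in\cK$. Step 1 adapts an
argument from stochastic target problems \cite{ST}. Step 2 uses the quartic
penalization known from singular parabolic equations \cite{CGG}.

Step 1. Let $\phi\in C^{1,2}$, and let $p-\phi(t,x)$ attain its maximum over $\cK$
at $(\hat t,\hat x,\hat p)$, with $\hat t<T$. We claim that, at this point,
\begin{equation}
\phi_t+\tfrac12\gamma\phi_{xx}+\bar H_p\phi_x+\bar H_x\ge0\quad
\text{for some }\gamma\in\Gamma(\phi_x).\label{sub}
\end{equation}
We may assume that the maximum is zero. After adding
$(t-\hat t)^2+(x-\hat x)^4$ to $\phi$, we have
\[
\Delta_t:=p_t-\phi(t,X_t)\le-(t-\hat t)^2-(X_t-\hat x)^4.
\]
Suppose that (\ref{sub}) fails. Let
$O=\{|t-\hat t|<\rho,\ |x-\hat x|<\rho\}$, with $\rho<1\wedge(T-\hat t)$ small.
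The map $\Gamma(\cdot)$ is upper semicontinuous, so the drift of $\Delta$ is
nonnegative when $(t,X_t)\in O$, $\Delta\ge-\rho$ and $|q-\phi_x|\le\rho$. This
drift is bounded on $O$. It is therefore at least $-C|q-\phi_x|^2$ whenever
$(t,X_t)\in O$ and $\Delta\ge-\rho$.

Let $g(y)=((y+\rho')^+)^3$, with $0<\rho'\le\rho\wedge(\underline r/C)$. Then $g$
is convex and $\frac12\underline r\,g''\ge Cg'$ on $(-\infty,0]$. Since $N$ is
orthogonal to $B$, It\^o's formula shows that $g(\Delta)$ is a submartingale as
long as $(t,X_t)$ stays in $O$. Let $\eta>0$. By the definition of $\cK$ and right
continuity, there is a deterministic time at which $(t,X_t)\in O$ and
$\Delta>-\eta$ with positive probability. At the next exit from $O$, we have
$\Delta\le-\rho^4$. Thus $g(-\eta)\le g(-\rho^4)$, which is false for small
$\eta$. This proves (\ref{sub}).

Step 2. We show that $p\le V_x(t,x)$ on $\cK$. Suppose not. Given $\eps\in(0,1)$,
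choose $\delta\in(0,\eps]$ such that $V_{xx}(t,\cdot)$ oscillates by at most
$\eps$ on intervals of length $\delta$. The function
$w(t,z)=(V(t,z+\delta)-V(t,z))/\delta$ is $C^{1,2}$ and satisfies
\begin{equation}
w_t+\tfrac12\tilde\gamma w_{zz}+\bar H_p(t,z,w)w_z+\bar H_x(t,z,w)=O(\eps).
\label{diff}
\end{equation}
Here $\tilde\gamma\in\Gamma$ is the slope of $2G$ between $V_{xx}(t,z)$ and
$V_{xx}(t,z+\delta)$. In particular, $\tilde\gamma\in\Gamma(w_z)$ if
$|w_z|>\eps$.

Let $\psi(y)=y^4/\eps$, and let $\beta>0$ be a constant chosen below. The function
\[
e^{\beta t}\big(p-w(t,z)-\psi(z-x)\big)-\eps\sqrt{1+x^2}
\]
attains its maximum $\nu$ over $\cK\times\R$ at some point
$(\hat t,\hat x,\hat p,\hat z)$. For small $\eps$, $\nu$ is bounded below by a
positive constant. Set $y=\hat z-\hat x$ and $k=w_z(\hat t,\hat z)$. Then
$k=-\psi'(y)$ and $w_{zz}(\hat t,\hat z)\ge-\psi''(y)$. As $|k|\le C$, we get
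$|y|+\psi(y)\le C\eps^{1/3}$. The terminal condition then forces $\hat t<T$ for
small $\eps$.

Let $z(x)$ be either $x+y$ or the constant $\hat z$. Step 1 applies to
\[
\phi(t,x)=w(t,z(x))+\psi(z(x)-x)+e^{-\beta t}\big(\nu+\eps\sqrt{1+x^2}\big).
\]
Let $\ell$ be the last term at $(\hat t,\hat x)$. At this point,
\[
\phi_t=w_t-\beta\ell,\qquad|\phi_x-k|\le\eps,\qquad\hat p-w=\ell+\psi(y).
\]
If $|k|>\eps$, choose $z(x)=x+y$. Then $\gamma=\tilde\gamma$ in (\ref{sub}), and
$\phi_{xx}\le w_{zz}+\eps$. If $|k|\le\eps$, choose $z(x)=\hat z$. Then
$\psi''(y)\le12\eps^{1/3}$ and $\phi_{xx}\le\psi''(y)+\eps$. In both cases
$\gamma\phi_{xx}-\tilde\gamma w_{zz}\le C\eps^{1/3}$. Subtracting (\ref{diff})
from (\ref{sub}), we obtain
\[
\beta\ell\le C_1\ell+C\eps^{1/3},
\]
with $C_1$ independent of $\beta$ and $\eps$. For $\beta=C_1+1$ and small $\eps$,
this contradicts $\ell\ge e^{-\beta T}\nu$.

Step 3. Steps 1 and 2 remain valid with $\Gamma(q)$ replaced by $\Gamma(-q)$.
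Applied to $-p$ and $-w$, they give the reverse inequality. So $p_t=V_x(t,X_t)$.
By (H4), for $t<t'$,
\[
|p_{t'}-p_t-V_{xx}(t,X_t)(B_{t'}-B_t)|
\le C\big(|t'-t|^{(1+\alpha)/2}+|B_{t'}-B_t|^{1+\alpha}\big).
\]
Hence $p-\int V_{xx}dB$ has zero quadratic variation, which gives $q=V_{xx}$ and
$N=0$. Pathwise uniqueness for the state equation gives $u=u^{\ast}$. Finally,
the last integral in (\ref{verif}) vanishes by (\ref{rule}). Thus
$E_P[\xi(u^{\ast})]=V(0,x_0)$, and $P\in\cP^{\ast}$.
\end{proof}

\section{Calculation of the reference probability and examples}

Under (H1) and (H2), the search for $(u^{\ast},P^{\ast})$ now follows the
classical pattern. One solves the pointwise conditions (\ref{MP}) and
(\ref{rule}) for $(u_t,\gamma_t)$ in terms of $(X_t,p_t,q_t)$, and substitutes the
result in (\ref{state}) and (\ref{adj}). By Theorem \ref{main}, every optimal
control, together with one of its reference probabilities, is a weak solution of
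the resulting forward-backward system. Outside the setting of Theorem \ref{suff},
a solution of this system is only a candidate.

\begin{example}
An investor holds $u_t$ units of an asset with increments $\mu dt+dB_t$, and $k>0$
units of its realized variance. Thus $n=d=1$ and
\[
dX_t=u_t(\mu dt+dB_t)+k\,d\qv_t,\qquad J(u)=\hE[\varphi(X_T)].
\]
Let $\varphi$ satisfy (H1) and $\varphi'<0$. It need not be convex. Suppose that
$u^{\ast}$ is optimal, and take $P^{\ast}$ from Theorem \ref{main}. Then
\[
p_t=E_{P^{\ast}}[\varphi'(X^{\ast}_T)|\cF_t]<0,\qquad A=u^{\ast}q+2kp.
\]
Wherever $u^{\ast}$ is interior to $U$, condition (\ref{MP}) reads
$\mu p+\gamma q=0$, so that $A=|p|(\mu u^{\ast}-2k\gamma)/\gamma$. On this set,
(\ref{rule}) gives
\[
\gamma_t=\underline r\vee\Big(\frac{\mu u^{\ast}_t}{2k}\wedge\bar r\Big).
\]
So the reference volatility is an explicit function of the position, and this
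function does not depend on $\varphi$. If $u^{\ast}$ is interior a.e., then
(\ref{energy}) adds that $p_t(\mu u^{\ast}_t/2+k\gamma_t)$ agrees a.e.\ with a
martingale.
\end{example}

\begin{example}\label{ex2}
We show that Theorem \ref{main} is strictly stronger than the principle of
\cite{HJ}, and that (\ref{rule}) can fail for some reference probabilities of an
optimal control. Let $T=2$, $d=1$, $\Gamma=[1,2]$ and $U=[-2,2]$. Let $g$ be
smooth, positive on $(0,1)$ and zero elsewhere, with integral $1$. Consider
\[
dX^1_t=g(t)(d\qv_t-dt),\qquad dX^2_t=g(t-1)u_t^2dt,\qquad X_0=0.
\]
For $\theta\in\{0,1\}$, let $\varphi$ be smooth and compactly supported, and equal
to $(1-\theta x_1)(x_1-x_2)$ near $[0,1]\times[0,4]$. Set $y=X^1_1\in[0,1]$ and
$u^{\ast}=\sqrt y\,I_{[1,2]}\in\cU$. Then $\xi(u^{\ast})=0$ q.s., so
$\cP^{\ast}=\cP$. Under any $P$,
\[
p_t=(1-\theta E_P[y|\cF_t])(1,-1)^T,\qquad A_t=2g(t)p^1_t,
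\]
and (\ref{MP}) is equivalent to $y(1-\theta y)=0$ $P$-a.s.

Let $\theta=0$. Reference probabilities exist, and each has $y=0$, that is,
$\gamma=1$ on $(0,1)$. There $A=2g>0$, so all of them violate (\ref{rule}). The
control $u^{\ast}$ is not optimal, since $u\equiv2$ is better. It satisfies the
principle of \cite{HJ}, but Theorem \ref{main} excludes it.

Let $\theta=1$. If $\gamma\equiv2$, then $y=1$ and every control has cost zero. So
$u^{\ast}$ is optimal. The laws with $\gamma\equiv1$ and $\gamma\equiv2$ are both
reference probabilities, and only the second satisfies (\ref{rule}).
\end{example}

\end{document}
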